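# Calibration and Mean Embeddings Suffice: A Complete Class Theorem for Decoupled Estimation of Causal Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal estimator is decoupled if it fits the outcome regression once, then obtains every response curve for every population by integrating that fit. We determine what decoupled estimation can achieve for any design and any bounded, symmetric, convex class of regressions, when the errors are sub-Gaussian with unknown joint law. Every estimator is matched, up to a logarithmic factor and for all seminorm losses at once, by a convex calibration step followed by a linear correction that takes the form of a mean embedding. A variational formula therefore gives the minimax risk of a single fit for an arbitrary family of targets. The logarithmic factor in that formula is sharp up to iterated logarithms. If the original estimator is root-$n$ accurate for all reweightings of the sample, the correction can be taken to be a kernel ridge regression. For errors known to be independent Gaussian, we show that the formula can fail, and we prove a substitute based on testing.

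## 1 Introduction

### 1.1 Motivation

A program evaluation rarely has only one target. From the same data, an analyst may want a dose response curve, its derivative, its variation across subgroups, and its counterpart in a population that has not yet been chosen. Under selection on observables, each is a linear transformation of the regression $\gamma_0(d,x)=E(Y\mid D=d,X=x)$. For example, the dose response in a population with covariate distribution $q$ is $\theta_0(d,q)=\int\gamma_0(d,x)\,\mathrm dq(x)$.

Singh, Xu, and Gretton [21] estimate all of these causal functions from one kernel ridge regression. They argue that the reproducing kernel Hilbert space (RKHS) is the setting in which regression can be separated from reweighting. Their argument raises a broader question. If the regression is fitted only once, by any method, which combinations of accuracies can the resulting causal estimates attain?

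Studying targets one at a time does not answer it, because targets conflict. For instance, a fit that is optimal for prediction cannot in general be root-$n$ accurate for all bounded reweightings [2].

Two devices are known to serve many targets at once. One uses outcome weights that are linear in the reweighting distribution, as mean embeddings do. The other calibrates the fit, so that its residuals are nearly orthogonal to a family of test vectors. A forest or a neural network might conceivably exploit some third device. We prove that, under sub-Gaussian errors, no third device gains more than a logarithm.

The main idea is to linearize an arbitrary estimator by running it on pure noise. Suppose the bias of this linearization cannot be removed by calibration. Convex duality then splits the standard Gaussian law into components, each of which is a legitimate data distribution for some regression in the class. The estimator must be nearly unbiased on all of them, and this forces the linearization to be nearly unbiased on average over them, which is a contradiction.

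### 1.2 Contribution

Conceptually, we prove a complete class theorem (Theorem 6.1). Given any regression estimator, we construct one calibrated embedding estimator that matches its worst case risk, up to a logarithm, for every seminorm loss simultaneously. The losses include all causal scalars, all causal functions in sup norm or mean square, and prediction error. We impose no smoothness, spectral decay, or overlap condition.

Statistically, we obtain a finite sample formula for the minimax risk of a single fit over any family of losses (Theorem 6.2). It gives a necessary and sufficient condition for the plug-in property of Bickel and Ritov [2], at the level of rates up to a logarithm, in our error model. It also reduces lower bounds for arbitrary estimators to calculations with linear maps. We further show that any fit that is root-$n$ accurate for all reweightings is matched by calibration followed by one kernel ridge regression (Theorem 6.3).

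The results have three limitations.

1. The analysis is conditional on the design, and it concerns the error contributed by the regression step.
2. The calibration step is convex, but we do not claim that it runs in polynomial time.
3. The converse requires the competing estimator to tolerate dependent errors. Our upper bounds cover independent errors, but for independent Gaussian errors we prove only a weaker converse (Theorem 6.4), and the formula can fail (Proposition 6.2).

## 2 Related work

For one linear functional and a convex class, affine estimators are minimax up to a constant [8]. This fact underlies minimax balancing weights for treatment effects [1]. For an RKHS ball, the optimal weights for all functionals come from the same ridge regression [22], and [18] prove instance optimality of kernel estimators under random design. For dose response curves in an RKHS, see [21, 16]. These works treat one target at a time, or else a Hilbert ball.

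For one norm loss, [13, 14] show that linear and polyhedral estimators are nearly minimax under structural conditions on the class and the norm. The Euclidean minimax rate over convex sets is characterized in [19]. By contrast, we allow arbitrary seminorms, and infinitely many of them at once.

Work on simultaneous guarantees includes optimal plug-in estimators [9, 2], universal adaptability through multicalibration [15], and kernel debiasing [6]. Tradeoffs are known between global and pointwise risk [5], and between bias and variance [17, 7]. These works give sufficient conditions, or tradeoffs for particular classes and losses. To our knowledge, none characterizes the attainable risks for a general class and a general family of losses.

The form of our estimator is not new. Its first step is the polyhedral estimate of [14], with a general seminorm. Its second step is the linear correction of the debiased lasso [25, 12] and of augmented balancing [10]. What is new is that this form is universal.

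The proof borrows several tools. Isolating the linear term of a Hermite expansion at logarithmic cost is Pisier's argument for the $K$-convexity constant [20]. Our sharpness example adapts Bourgain's example for that constant [3]. The upper bound uses the sub-Gaussian comparison theorem [23, 24]. Entropic decompositions of a Gaussian into log-concave components also appear in work on Talagrand's convexity problem [11].

## 3 Causal functions

We condition on the design points $W_i=(D_i,X_i)$, $i=1,\dots,n$. Let $\mathcal H$ be a separable Hilbert space of functions, with inner product $\langle\cdot,\cdot\rangle$, on which the sampling map $Sf=\{f(W_i)\}_{i=1}^n$ is bounded. We observe
$$Y=S\gamma_0+\varepsilon\in\mathbb R^n .$$
Write $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive universal constants.

**Assumption 3.1** (Regression class). The regression $\gamma_0$ belongs to a known set $\mathcal F\subset\mathcal H$ that is closed, bounded, convex, and symmetric about zero.

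The space $\mathcal H$ is only an ambient space, and $\mathcal F$ need not be one of its balls. It may be a Hölder ball, an $\ell_1$ ball, or the symmetric convex hull of a dictionary of trees or neurons.

**Assumption 3.2** (Errors). $E\exp(u^\top\varepsilon)\le\exp(|u|^2/2)$ for all $u\in\mathbb R^n$. The law of $\varepsilon$ is otherwise unknown.

The unit scale is a normalization. The assumption permits independent, heteroskedastic, and dependent errors.

**Definition 3.1** (Losses). A loss is a continuous seminorm $L$ on $\mathcal H$. We write $\|L\|=\sup\{L(f):\|f\|_{\mathcal H}\le1\}$.

When $\mathcal H$ is an RKHS with a bounded measurable kernel, examples include the following.

1. Dose response in population $q$: $L(f)=\sup_d|\int f(d,x)\,\mathrm dq(x)|$.
2. Conditional response: $L(f)=\sup_{d,d'}|\int f(d',x)\,\mathrm dq(x\mid d)|$.
3. Heterogeneous response, with covariates $(v,x)$: $L(f)=\sup_{d,v}|\int f(d,v,x)\,\mathrm dq(x\mid v)|$.
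4. A causal scalar: $L(f)=|\langle g,f\rangle|$ for some $g\in\mathcal H$.
5. Prediction error: $L(f)=n^{-1/2}|Sf|$.

Incremental responses are included when the kernel is suitably differentiable. The reweighting $q$ may be given, or it may be computed from the design.

**Definition 3.2** (Fits and risks). For a Borel map $\hat\gamma:\mathbb R^n\to\mathcal H$, let
$$R(\hat\gamma,L)=\sup\big[E\,L\{\hat\gamma(Y)-\gamma_0\}^2\big]^{1/2},$$
where the supremum is over $\gamma_0\in\mathcal F$ and over error laws satisfying Assumption 3.2. We call $\hat\gamma$ a fit if $B=R(\hat\gamma,\|\cdot\|_{\mathcal H})$ is finite. For an integer $\ell\ge1$, let
$$R_\ell(\hat\gamma,L)=R(\hat\gamma,L)+2^{-\ell}B\|L\| .$$

The second term is needed only in infinite dimensions. If $B\|L\|/R(\hat\gamma,L)$ is at most a fixed power of $n$, then $R_\ell\le2R$ for some $\ell=O(\log n)$.

## 4 Algorithm

### 4.1 Gaussian background

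Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. For a seminorm $T$ on $\mathbb R^n$, write
$$\sigma(T)=\{E\,T(Z)^2\}^{1/2}.$$
Since $T$ is a supremum of linear forms, its Lipschitz constant is at most $\min\{\sigma(T),(\pi/2)^{1/2}ET(Z)\}$.

**Lemma 4.1** (Sub-Gaussian comparison; Theorem 1.1 of [24]). There is a universal constant $c_0\ge1$ such that, under Assumption 3.2, $E\psi(\varepsilon)\le E\psi(c_0Z)$ for every convex $\psi:\mathbb R^n\to\mathbb R$.

### 4.2 Decoupled representation

**Algorithm 4.1** (Calibrated embedding). Take a seminorm $T$ on $\mathbb R^n$ and a linear map $M:\mathbb R^n\to\mathcal H$, neither depending on $Y$.

1. Calibrate: let $\tilde\gamma$ be the minimizer of $T(Y-Sf)$ over $f\in\mathcal F$ that has the smallest norm.
2. Correct: set $\check\gamma=\tilde\gamma+M(Y-S\tilde\gamma)$.

The minimizer exists because $\mathcal F$ is weakly compact. It is Borel in $Y$, being the pointwise limit of continuous ridge penalized minimizers.

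Define a feature map $\phi$ by $(Mu)(w)=\phi(w)^\top u$. The dose response estimate is then
$$\check\theta(d,q)=\int\tilde\gamma(d,x)\,\mathrm dq(x)+(Y-S\tilde\gamma)^\top\int\phi(d,x)\,\mathrm dq(x).$$
The correction is thus an inner product between the residuals and a mean embedding. The estimators of [21] correspond to $T=0$, so that $\tilde\gamma=0$, and $\phi(w)=(K_{WW}+n\lambda I)^{-1}K_{Ww}$, where $K_{WW}$ is the kernel matrix and $K_{Ww}$ is the vector of kernel evaluations.

**Proposition 4.1** (Error decomposition). Suppose that $\beta,\kappa\ge0$ and
$$L(f-MSf)\le\beta+\kappa T(Sf)\qquad\text{for all }f\in\mathcal F. \tag{1}$$
Then $L(\check\gamma-\gamma_0-M\varepsilon)\le2\beta+2\kappa T(\varepsilon)$, and
$$R(\check\gamma,L)\le c_0\,\sigma(L\circ M)+2\beta+2c_0\kappa\,\sigma(T).$$

*Proof.* We have $\check\gamma-\gamma_0=M\varepsilon+(I-MS)(\tilde\gamma-\gamma_0)$. Since $T(Y-S\tilde\gamma)\le T(\varepsilon)$, the triangle inequality gives $T\{S(\tilde\gamma-\gamma_0)\}\le2T(\varepsilon)$. Apply (1) to $(\tilde\gamma-\gamma_0)/2\in\mathcal F$. Then apply Lemma 4.1 to $(L\circ M)^2$ and $T^2$. ∎

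## 5 Comparison to balancing weights for causal scalars

A scalar $\langle g,\gamma_0\rangle$ is classically estimated by $v_g^\top Y$. The weights trade the standard deviation $|v_g|$ against the imbalance $\sup_{f\in\mathcal F}|\langle g,f\rangle-v_g^\top Sf|$. The optimal map $g\mapsto v_g$ is generally nonlinear, so the resulting estimates need not be the values of any single fit.

Now take a family of such targets, and split the weights as
$$v_g=M^*g+w_g,\qquad T(u)=\sup_g|w_g^\top u| .$$
Then (1) holds with $\kappa=1$ and with $\beta$ equal to the imbalance.

Proposition 4.1 charges the two parts differently. The part that is linear in $g$ costs only its own standard deviation $|M^*g|$, however many targets there are. The remainder may depend on $g$ arbitrarily, but it costs the Gaussian width of the whole family $\{w_g\}$. The next section shows that this accounting is necessary as well as sufficient.

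## 6 Complete class

### 6.1 Finite sample guarantees

Assumptions 3.1 and 3.2 hold throughout.

**Theorem 6.1** (Complete class). Let $\hat\gamma$ be any fit and let $\ell\ge1$ be an integer. Define its linearization by
$$Mu=E\{\hat\gamma(Z)\,Z^\top u\}. \tag{2}$$
There is a seminorm $T$ with $\sigma(T)\le13\ell$ such that the following hold simultaneously for every loss $L$.

1. Variance: $\sigma(L\circ M)\le3\ell\,R_\ell(\hat\gamma,L)$.
2. Bias: $L(f-MSf)\le\{4\ell+T(Sf)\}\,R_\ell(\hat\gamma,L)$ for all $f\in\mathcal F$.
3. Risk: Algorithm 4.1 with this pair $(M,T)$ satisfies
$$R(\check\gamma,L)\le37c_0\,\ell\,R_\ell(\hat\gamma,L).$$

If $\mathcal H$ has finite dimension $p$, the same statements hold with $\ell=\lceil\log_2(2p)\rceil$ and with $2R$ in place of $R_\ell$.

*Sketch.* Choose $T$ by minimizing a smoothed expected maximum of affine functions of $Z$. The first order conditions split the law of $Z$ into strongly log-concave components with means $Sf_j$, where $f_j\in\mathcal F$. They also bound the minimum by an average of the biases of $M$ at the $f_j$.

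Let $Z_t=tZ+(1-t^2)^{1/2}Z'$, where $Z'$ is an independent copy of $Z$. Within component $j$, the vector $Z_t$ is valid data for the regression $tf_j$. The response of $\hat\gamma$ is therefore nearly linear in $t$. Marginally, $Z_t$ is pure noise, so the averaged response is also close to a polynomial of degree $\ell$ whose slope at zero is determined by $M$. Bernstein's inequality shows that the two slopes nearly agree. ∎

See Supplement A for the full proof.

**Remark 6.1** (What the converse uses). The proof of the bounds in terms of $R_\ell$ uses only two properties of $\hat\gamma$: its risk at $\gamma_0=0$ under standard Gaussian errors, and its bias over $\mathcal F$ under strongly log-concave errors.

Next, let $\mathcal L$ be any family of losses. Each loss may be rescaled, so $\mathcal L$ can encode a separate accuracy requirement for each target. The minimax risk of a single fit is
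$$\rho(\mathcal L)=\inf_{\hat\gamma}\sup_{L\in\mathcal L}R(\hat\gamma,L).$$
Define
$$\Omega(\mathcal L)=\inf_{M,T}\Big[\sup_{L\in\mathcal L}\sigma(L\circ M)+\sigma(T)+\sup_{L\in\mathcal L,\ f\in\mathcal F}\{L(f-MSf)-T(Sf)\}\Big], \tag{3}$$
where $M$ ranges over linear maps and $T$ over seminorms. The objective is jointly convex.

**Theorem 6.2** (Minimax risk of decoupled estimation). If $\mathcal H$ has dimension $p$, then for every design, class, and family of losses,
$$\frac{\Omega(\mathcal L)}{40\lceil\log_2(2p)\rceil}\le\rho(\mathcal L)\le2c_0\,\Omega(\mathcal L).$$

*Proof.* The upper bound is Proposition 4.1. For the lower bound, suppose a fit has risk at most $r$ for all $L\in\mathcal L$, and take $(M,T)$ from Theorem 6.1. At the pair $(M,2rT)$, the objective in (3) is at most $2r(3+13+4)\ell$. ∎

**Proposition 6.1** (The logarithm is needed). For arbitrarily large $p$, there are a design, a class, and a family of losses such that
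$$\Omega(\mathcal L)\ge\frac{c\log p}{(\log\log p)^{3/2}}\,\rho(\mathcal L)>0.$$

See Supplement D for the proof.

Theorem 6.1 also turns a mean square guarantee for any fit into finite sample confidence statements.

**Corollary 6.1** (Uniform confidence bands). In Theorem 6.1, fix a loss $L$ and $\delta\in(0,1/2)$. For every $\gamma_0\in\mathcal F$ and every admissible error law, with probability at least $1-2\delta$,
$$L(\check\gamma-\gamma_0)\le37c_0\ell\,\big[1+\{2\log(1/\delta)\}^{1/2}\big]R_\ell(\hat\gamma,L).$$

*Proof.* For a seminorm $U$ on $\mathbb R^n$ and $s>0$, Lemma 4.1 and Gaussian concentration give
$$Ee^{sU(\varepsilon)}\le\exp\{sc_0\sigma(U)+s^2c_0^2\sigma(U)^2/2\}.$$
Apply Chernoff's bound to $U=L\circ M$ and to $U=T$, then use Proposition 4.1. ∎

For the sup norm losses of Section 3, the corollary gives a band for each entire curve. All of these bands are centered at the same fit.

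### 6.2 Kernel ridge regression

The linear map (2) need not be a kernel method. It can be replaced by one whenever the original fit estimates every reweighted sample average $n^{-1}\sum_i\alpha_i\gamma_0(W_i)$ at the rate $n^{-1/2}(n^{-1}\sum_i\alpha_i^2)^{1/2}$.

**Theorem 6.3** (Universality of the kernel correction). Suppose that
$$R_\ell\big(\hat\gamma,\,f\mapsto|u^\top Sf|\big)\le\Pi|u|\qquad\text{for all }u\in\mathbb R^n.$$
Let $\tilde\gamma$ be calibrated with the seminorm of Theorem 6.1. Then there is a positive semidefinite kernel such that the fit
$$\check\gamma(w)=\tilde\gamma(w)+(Y-S\tilde\gamma)^\top(K_{WW}+I)^{-1}K_{Ww}$$
satisfies $R(\check\gamma,L)\le C(1+\Pi)\,\ell\,R_\ell(\hat\gamma,L)$ for every loss $L$.

See Supplement B for the proof. The class $\mathcal F$ remains arbitrary. In this sense the closed form of [21], applied to calibrated residuals, is sufficient well beyond RKHS models.

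### 6.3 Independent Gaussian errors

Let $R^\circ_\ell$ be defined like $R_\ell$, with the errors restricted to be standard Gaussian in both $R$ and $B$. In this smaller model, a fit can substantially beat its own linearization only at regressions that are statistically distinguishable from zero.

**Theorem 6.4** (Linear or detectable). Let $\hat\gamma$ have finite $\mathcal H$-norm risk under standard Gaussian errors, and define $M$ by (2).

1. For every loss, $\sigma(L\circ M)\le3\ell R^\circ_\ell(\hat\gamma,L)$.
2. For every $\delta\in(0,1)$, there is a test of $\gamma_0=0$ whose two error probabilities sum to at most $\delta$, uniformly over the alternative
$$\mathcal A=\big\{f\in\mathcal F:\ L(f-MSf)>4\ell R^\circ_\ell(\hat\gamma,L)/\delta\ \text{ for some loss }L\big\}.$$

See Supplement C for the proof.

Detection can be easier than calibration, as the next example shows. Take $m\ge2$ treatment levels and $m$ covariate cells, with one observation per pair. Thus $\mathcal H=\mathbb R^{m\times m}$ and $S=I$. Let $\mathcal F=\{f:|f|\le m^{3/4}\}$, which is a ball in the tensor product RKHS of two indicator kernels. Consider the dose response losses for all normalized reweightings,
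$$L_\alpha(f)=\max_d\Big|\sum_x\alpha_xf(d,x)\Big|,\qquad|\alpha|\le1 .$$
Write $R_{\rm pred}=R(\hat\gamma,|\cdot|)$ and $R_{\rm curve}=\sup_\alpha R(\hat\gamma,L_\alpha)$.

**Proposition 6.2** (Prediction versus dose response).

1. Every linear fit has $R_{\rm pred}\ge m/2$ or $R_{\rm curve}\ge m^{3/4}/2$.
2. Every fit has $R_{\rm pred}\ge cm/\log m$ or $R_{\rm curve}\ge cm^{1/2}/\log m$.
3. Up to constants, Algorithm 4.1 attains each of the pairs $(R_{\rm pred},R_{\rm curve})=(m,\sqrt{\log m})$ and $(m^{3/4},m^{1/2})$.
4. If the errors are known to be standard Gaussian, some fit attains $(m^{7/8},m^{3/8})$ up to constants.

See Supplement D for the proof. Parts 1 to 3 show that calibration is needed even for an RKHS ball. Part 4 shows that Theorem 6.2 does not extend to independent Gaussian errors. There, quadratic statistics can select the linear correction from the data. Finding a complete class for that model remains open.

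## Supplement A: Complete class proof

Fix $\hat\gamma$ and $\ell$. Abbreviate $R(L)=R(\hat\gamma,L)$ and $R_\ell(L)=R_\ell(\hat\gamma,L)$, and put $N=I-MS$. If $B=0$ then $\mathcal F=\{0\}$ and $M=0$, so assume $B>0$. Define
$$\mathcal G=\{g\in\mathcal H:R_\ell(|\langle g,\cdot\rangle|)\le1\},\qquad\|f\|_*=\sup_{g\in\mathcal G}\langle g,f\rangle .$$
Every $g\in\mathcal G$ has $\|g\|_{\mathcal H}\le2^\ell/B$.

If $R_\ell(L)\le1$ and $|\langle g,\cdot\rangle|\le L$, then $g\in\mathcal G$. Hence, by the Hahn–Banach theorem,
$$L(f)\le R_\ell(L)\,\|f\|_*\qquad\text{for every loss }L. \tag{4}$$
For $g\in\mathcal G$ we have $E\langle g,\hat\gamma(Z)\rangle^2\le1$. By (2) and the Cauchy–Schwarz inequality,
$$\|Mu\|_*\le|u|. \tag{5}$$
As before, let $Z_t=tZ+(1-t^2)^{1/2}Z'$.

### A.1 Lemmas

**Lemma A.1** (Slope at zero; after [20]). Let $G:\mathbb R^n\to\mathcal H$ satisfy $E\|G(Z)\|_{\mathcal H}^2\le4^\ell/B^2$, and let $s\in\mathbb R$. Suppose that
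$$|E\langle G(Z),\hat\gamma(Z_t)\rangle-st|\le1\qquad\text{for }|t|\le1/2 .$$
Then $|E\langle G(Z),MZ\rangle-s|\le3\ell$.

*Proof.* Let $G_k$ and $\hat\gamma_k$ be the components of degree $k$ in the Hermite expansions of $G$ and $\hat\gamma$. Put $a_k=E\langle G_k(Z),\hat\gamma_k(Z)\rangle$. By Mehler's formula,
$$E\langle G(Z),\hat\gamma(Z_t)\rangle=\sum_{k\ge0}a_kt^k .$$
Since $E\|\hat\gamma(Z)\|_{\mathcal H}^2\le B^2$, the Cauchy–Schwarz inequality gives $\sum_k|a_k|\le2^\ell$. Since $\hat\gamma_1(z)=Mz$, we have $a_1=E\langle G(Z),MZ\rangle$.

For $|t|\le1/2$, the terms with $k>\ell$ contribute at most $1/2$. The polynomial $P(t)=\sum_{k\le\ell}a_kt^k-st$ is therefore bounded by $3/2$ on $[-1/2,1/2]$.

Bernstein's inequality states that a polynomial of degree at most $\ell$, bounded by $b$ on $[-r,r]$, has $|P'(0)|\le\ell b/r$. Hence $|a_1-s|\le3\ell$. ∎

**Lemma A.2** (Log-concave components). Suppose $V$ has density proportional to $\pi(z)e^{-|z|^2/2}$, where $\pi$ is positive, smooth, and log-concave. Then $V-EV$ satisfies Assumption 3.2.

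*Proof.* Every exponential tilt of this density has the same form. By the Brascamp–Lieb inequality [4], such a density has covariance at most $I$. The Hessian of $u\mapsto\log E\exp\{u^\top(V-EV)\}$ is the covariance of a tilt, so it is at most $I$. The function and its gradient vanish at zero. ∎

### A.2 Variance

**Lemma A.3.** For every loss, $\sigma(L\circ M)\le3\ell R_\ell(L)$.

*Proof.* Assume that $\sigma=\sigma(L\circ M)>0$, and normalize so that $R_\ell(L)=1$. Fix $\eta\in(0,1)$. From a countable dense subset of $\{g:|\langle g,\cdot\rangle|\le L\}\subset\mathcal G$, choose $g(z)$ measurably so that
$$\langle g(z),Mz\rangle\ge(1-\eta)L(Mz).$$

Put $G(z)=g(z)L(Mz)/\sigma$. Then $E\|G(Z)\|_{\mathcal H}^2\le4^\ell/B^2$. Since $Z_t$ is standard Gaussian and $0\in\mathcal F$,
$$|E\langle G(Z),\hat\gamma(Z_t)\rangle|\le\sigma^{-1}E\big[L(MZ)\,L\{\hat\gamma(Z_t)\}\big]\le R(L)\le1 .$$
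Lemma A.1 with $s=0$ gives $(1-\eta)\sigma\le E\langle G(Z),MZ\rangle\le3\ell$. Let $\eta\to0$. ∎

### A.3 Bias

**Lemma A.4.** For any $g_1,\dots,g_J\in\mathcal G$, there is a seminorm $T_J$ with $ET_J(Z)\le8\ell$ such that
$$\langle g_j,Nf\rangle\le4\ell+T_J(Sf)\qquad\text{for all }j\le J\text{ and }f\in\mathcal F .$$

*Proof.* The proof has five steps.

**1. A convex program.** For $w_j\in\mathbb R^n$, define the imbalance
$$b_j(w_j)=\max_{f\in\mathcal F}\{\langle g_j,Nf\rangle-w_j^\top Sf\}\ge0 .$$
This is a finite convex function. The image of $\mathcal F$ under $f\mapsto(\langle g_j,Nf\rangle,Sf)$ is compact and convex. Hence the subdifferential of $b_j$ consists of the vectors $-Sf$ for which $f$ attains the maximum.

Let $\tau=1/\log(J+1)$, $x_0(z)=0$, and $x_j(z)=w_j^\top z+b_j(w_j)$ for $j\ge1$. Consider
$$\Phi(w_1,\dots,w_J)=E\Big[\tau\log\sum_{j=0}^J\exp\{x_j(Z)/\tau\}\Big].$$
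The function $\Phi$ is convex, and $\Phi\ge E\max_{0\le j\le J}x_j(Z)$. In particular, $\Phi\ge|w_j|/(2\pi)^{1/2}$ for each $j$, so a minimizer exists. Fix one.

**2. First order conditions.** At the minimizer, define
$$\pi_j(z)=\frac{\exp\{x_j(z)/\tau\}}{\sum_{i=0}^J\exp\{x_i(z)/\tau\}},\qquad p_j=E\pi_j(Z)>0 .$$
For $j\ge1$, the directional derivative of $\Phi$ in $w_j$ along any $v$ is
$$v^\top E\{\pi_j(Z)Z\}+p_j\,b_j'(w_j;v)\ge0 .$$
Thus $-E\{\pi_j(Z)Z\}/p_j$ is a subgradient of $b_j$. In other words, there is $f_j\in\mathcal F$ with
$$E\{\pi_j(Z)Z\}=p_jSf_j,\qquad b_j(w_j)=\langle g_j,Nf_j\rangle-w_j^\top Sf_j. \tag{6}$$

**3. The value of the program.** The integrand of $\Phi$ equals $\sum_j\pi_jx_j$ plus $\tau$ times the entropy of $(\pi_0,\dots,\pi_J)$. The entropy term is at most one. By (6), the terms involving $w_j$ cancel, which leaves
$$\Phi\le1+\sum_{j=1}^Jp_j\langle g_j,Nf_j\rangle. \tag{7}$$

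**4. Each component is a valid experiment.** Let $V_j$ have density $\pi_j/p_j$ with respect to the law of $Z$, and let it be independent of $Z'$. By (6), $EV_j=Sf_j$.

The function $\log\pi_j$ is affine minus convex, so Lemma A.2 applies to $V_j$. For $|t|\le1$,
$$tV_j+(1-t^2)^{1/2}Z'=S(tf_j)+\big\{t(V_j-Sf_j)+(1-t^2)^{1/2}Z'\big\}.$$
The vector in braces satisfies Assumption 3.2, and $tf_j\in\mathcal F$. Because $g_j\in\mathcal G$, the bias of $\hat\gamma$ in this experiment obeys
$$\big|E\{\pi_j(Z)\langle g_j,\hat\gamma(Z_t)\rangle\}-t\,p_j\langle g_j,f_j\rangle\big|\le p_j .$$

Sum over $j\ge1$. Lemma A.1 then applies with
$$G(z)=\sum_{j\ge1}\pi_j(z)g_j,\qquad s=\sum_{j\ge1}p_j\langle g_j,f_j\rangle .$$
By (6), $E\langle G(Z),MZ\rangle=\sum_{j\ge1}p_j\langle g_j,MSf_j\rangle$. Hence $\sum_{j\ge1}p_j\langle g_j,Nf_j\rangle\le3\ell$, and (7) gives $\Phi\le4\ell$.

**5. The seminorm.** Let $T_J(u)=\max_j|w_j^\top u|$. Since each $b_j\ge0$ and $Z$ is symmetric,
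$$ET_J(Z)\le2E\max(0,w_1^\top Z,\dots,w_J^\top Z)\le2\Phi\le8\ell .$$
Moreover, $b_j(w_j)=Ex_j(Z)\le\Phi\le4\ell$. The definition of $b_j$ now gives the required inequality. ∎

### A.4 Collecting results

*Proof of Theorem 6.1.* Part 1 is Lemma A.3.

For part 2, apply Lemma A.4 to the first $J$ terms of a dense sequence in $\mathcal G$. The seminorms $T_J$ have Lipschitz constants at most $8\ell(\pi/2)^{1/2}$. A subsequence therefore converges pointwise to a seminorm $T$, which satisfies $ET(Z)\le8\ell$ and
$$\|Nf\|_*\le4\ell+T(Sf)\qquad\text{for all }f\in\mathcal F. \tag{8}$$
The Gaussian Poincaré inequality gives $\sigma(T)\le8\ell(1+\pi/2)^{1/2}\le13\ell$. Part 2 follows from (4) and (8).

Part 3 follows from Proposition 4.1, since $3c_0+8+26c_0\le37c_0$.

Now suppose that $\dim\mathcal H=p$. We first remove degenerate directions. Suppose $R(|\langle g,\cdot\rangle|)=0$. Every $y\in\mathbb R^n$ is an atom of an admissible error law, namely one with small equal masses at $\pm y$ and the remaining mass at zero. Taking $\gamma_0=0$ shows that $\langle g,\hat\gamma(y)\rangle=0$ for all $y$. Taking $\varepsilon=0$ then shows that $g$ is orthogonal to $\mathcal F$. We may therefore pass to the orthogonal complement of all such $g$, on which $g\mapsto R(|\langle g,\cdot\rangle|)$ is a norm.

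Choose a basis $(e_i)$ in the unit ball of this norm with maximal absolute determinant. By Cramer's rule, every element of the ball has coefficients in $[-1,1]$ in this basis. Renorm the space by
$$\|f\|^2=\sum_i\langle e_i,f\rangle^2 .$$
For the new norm, $B\le p^{1/2}$. By the Hahn–Banach theorem,
$$L(f)\le R(L)\sum_i|\langle e_i,f\rangle|\le p^{1/2}R(L)\|f\| .$$
Hence $R_\ell(L)\le(1+2^{-\ell}p)R(L)\le2R(L)$. Neither $R$ nor $M$ depends on the choice of norm, so the general case applies. ∎

## Supplement B: Kernel ridge regression proof

*Proof of Theorem 6.3.* By hypothesis and (4), $|Sf|\le\Pi\|f\|_*$ for all $f\in\mathcal H$. Define the matrices
$$A=SM,\qquad\Delta=I-2A,\qquad Q=(I-A)^\top(I-A)+A^\top A=\tfrac12(I+\Delta^\top\Delta).$$

**1. The kernel.** For $\eta>0$, let $P=(I-A)^\top(I-A)+\eta I$, and define
$$k(w,w')=\phi(w)^\top P^{-1}\phi(w'),$$
where $\phi$ is the feature map of $M$. Then $K_{WW}=AP^{-1}A^\top$. Kernel ridge regression with this kernel is the linear map
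$$M_\eta=MP^{-1}A^\top(AP^{-1}A^\top+I)^{-1}=M(Q+\eta I)^{-1}A^\top .$$

**2. Variance.** Since $Q\succeq I/2$ and $Q\succeq A^\top A$, the matrix $(Q+\eta I)^{-1}A^\top$ has operator norm at most $2^{1/2}$. Increasing the covariance of a centered Gaussian vector increases the expectation of every convex function. Hence
$$\sigma(L\circ M_\eta)\le2^{1/2}\sigma(L\circ M)\le5\ell R_\ell(L).$$

**3. Bias.** Let $M_0=MQ^{-1}A^\top$. The identities $Q-A^\top=\Delta^\top(I-A)$ and $(I-A)S=SN$ give
$$f-M_0Sf=Nf+MQ^{-1}\Delta^\top SNf .$$
The singular values of $Q^{-1}\Delta^\top$ have the form $2s/(1+s^2)\le1$. By (5),
$$\|f-M_0Sf\|_*\le\|Nf\|_*+|SNf|\le(1+\Pi)\|Nf\|_* .$$

The set $S\mathcal F$ is bounded. By (5) again, $\|(M_\eta-M_0)Sf\|_*\le1$ for all $f\in\mathcal F$ once $\eta$ is small enough. For such $\eta$, (8) gives
$$\|f-M_\eta Sf\|_*\le1+(1+\Pi)\{4\ell+T(Sf)\}.$$
Conclude by (4) and Proposition 4.1. ∎

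## Supplement C: Independent Gaussian errors proof

*Proof of Theorem 6.4.* Define $\mathcal G$ using $R^\circ_\ell$. Displays (4) and (5) and Lemmas A.1 and A.3 use only standard Gaussian errors, so they remain valid. This proves part 1.

**1. Reduction to mixtures.** Let $\varphi_f$ be the Gaussian density with mean $Sf$ and identity covariance. Randomized tests form a weak-* compact convex set, on which the error probabilities are continuous and affine. By the minimax theorem, it suffices to show that
$$\int\min(\varphi_0,\bar\varphi)\le\delta$$
for every finite mixture $\bar\varphi=\sum_jp_j\varphi_{f_j}$ with $f_j\in\mathcal A$.

By (4), choose $g_j\in\mathcal G$ with $\langle g_j,Nf_j\rangle>4\ell/\delta$. Define
$$\pi_j=\frac{p_j\varphi_{f_j}}{\max(\varphi_0,\bar\varphi)},\qquad q_j=E\pi_j(Z),\qquad G=\sum_j\pi_jg_j .$$
Then $\sum_j\pi_j\le1$, $\pi_j\varphi_0\le p_j\varphi_{f_j}$, and $\sum_jq_j=\int\min(\varphi_0,\bar\varphi)$.

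**2. Comparison of slopes.** If $Z$ had density $\varphi_{f_j}$, then $Z_t$ would have density $\varphi_{tf_j}$. The bound $\pi_j\varphi_0\le p_j\varphi_{f_j}$ therefore gives
$$E\big\{\pi_j(Z)\,|\langle g_j,\hat\gamma(Z_t)-tf_j\rangle|\big\}\le p_j .$$
By Lemma A.1,
$$\Big|E\langle G(Z),MZ\rangle-\sum_jq_j\langle g_j,f_j\rangle\Big|\le3\ell .$$

The same bound on $\pi_j$, together with (5), gives $E\{\pi_j(Z)|\langle g_j,M(Z-Sf_j)\rangle|\}\le p_j$. Hence
$$\Big|E\langle G(Z),MZ\rangle-\sum_jq_j\langle g_j,MSf_j\rangle\Big|\le1 .$$

Combining these two displays yields $\sum_jq_j\langle g_j,Nf_j\rangle\le4\ell$. Therefore $\sum_jq_j\le\delta$. ∎

## Supplement D: Example proofs

### D.1 Sharpness of the logarithm

*Proof of Proposition 6.1.*

**1. Construction.** Let $k$ be large and odd, let $n=k^2$, and let $\xi$ be uniform on $\{-1,1\}^n$. Let $\mathcal H$ consist of the multilinear polynomials of degree at most $k$ on this cube. Its dimension satisfies $2^k\le p\le(n+1)^k$.

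The function
$$h(z)=\sin\Big\{k\arcsin\Big(n^{-1}\sum_iz_i\Big)\Big\}$$
is, up to sign, a Chebyshev polynomial in $n^{-1}\sum_iz_i$. So $h\in\mathcal H$, $h$ is odd, and $|h|\le1$ on the cube. Put $a=E\{\xi_1h(\xi)\}$. By symmetry, the central limit theorem, and uniform integrability,
$$n^{1/2}a\to E(Z_1\sin Z_1)=e^{-1/2}.$$

Adjoin $n$ design points to the cube, and extend each $f\in\mathcal H$ to them by $(Sf)_i=E\{\xi_if(\xi)\}/a$. Write $h$ in multilinear form, and for $y\in[-1,1]^n$ define $h_y(z)=h(y_1z_1,\dots,y_nz_n)$. Then $Sh_y=y$, and $|h_y|\le1$ on the cube.

Let $\mathcal F$ be the convex hull of $\{h_y:y\in\{-1,1\}^n\}$, which is symmetric because $h$ is odd. Let $\mathcal L$ consist of the sup norm $L_0$ on the cube and the losses $f\mapsto|u^\top Sf|$ with $|u|\le1$.

**2. Upper bound on $\rho$.** Consider the fit $\hat\gamma=|Y|_\infty h_{Y/|Y|_\infty}$, with value zero at $Y=0$. It satisfies $S\hat\gamma=Y$ and $L_0(\hat\gamma-\gamma_0)\le2+|\varepsilon|_\infty$. Hence $\rho(\mathcal L)\le C(\log n)^{1/2}$. Also $\rho(\mathcal L)>0$, since two Gaussian experiments with different means cannot be distinguished perfectly.

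**3. Lower bound on $\Omega$.** Suppose that $(M,T)$ has objective value $\omega$ in (3). Conditioning $Z$ on its signs shows that $EU(\xi)\le(\pi/2)^{1/2}\sigma(U)$ for every seminorm $U$. Therefore
$$a\operatorname{tr}(SM)=E\{(M\xi)(\xi)\}\le EL_0(M\xi)\le C\omega .$$
The last term of (3), evaluated at $f=h_\xi$, gives $|\xi-SM\xi|\le\omega+T(\xi)$. Take the inner product with $n^{-1/2}\xi$ and then expectations:
$$n^{1/2}-n^{-1/2}\operatorname{tr}(SM)\le C\omega .$$
Since $n^{1/2}a\ge c$, these bounds imply $\omega\ge ck$.

Thus $\Omega/\rho\ge ck/(\log k)^{1/2}$. The result follows because $ck\le\log p\le Ck\log k$. ∎

### D.2 Prediction versus dose response

*Proof of Proposition 6.2.* Write $f_d$ for row $d$ of $f$, so that $\sup_\alpha L_\alpha(f)=\max_d|f_d|$.

Let $\xi$ have independent random signs in one uniformly chosen row and zeros elsewhere. Then $\xi$ satisfies Assumption 3.2, $|\xi|=m^{1/2}$, and $E\xi\xi^\top=I/m$. If $M$ has Hilbert–Schmidt norm $\|M\|_{HS}\le m/2$, then $\operatorname{tr}M\le m^2/2$, and so
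$$E\max_d|(\xi-M\xi)_d|\ge m^{-1/2}E\,\xi^\top(\xi-M\xi)\ge m^{1/2}/2. \tag{9}$$

**1. Linear fits.** The fit $MY$ has $R_{\rm pred}\ge\|M\|_{HS}$. If $\|M\|_{HS}\le m/2$, apply (9) with $\gamma_0=m^{1/4}\xi\in\mathcal F$ and $\varepsilon=0$.

**2. Arbitrary fits.** Take $(M,T)$ from Theorem 6.1, with $p=m^2$. Its first part gives
$$\|M\|_{HS}\le CR_{\rm pred}\log m .$$
Its second part, together with Lemma 4.1, gives
$$E\max_d|(\xi-M\xi)_d|\le CR_{\rm curve}\log m .$$
Compare these bounds with (9).

**3. Attainment.** For the first pair, take $M=I$, so that $\check\gamma=Y$. For the second, take $M=0$ and $T(u)=\max_d|u_d|$. Then $\check\gamma\in\mathcal F$ and $\sigma(T)\le Cm^{1/2}$. Condition (1) holds for each $L_\alpha$ with $\beta=0$ and $\kappa=1$.

**4. Gaussian errors.** Write $f=\gamma_0$. Keep row $Y_d$ if $|Y_d|^2\ge m+m^{3/4}$, and otherwise set it to zero.

Outside an event of probability at most $Cm\exp(-cm^{1/2})$, every row satisfies
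$$\big||Z_d|^2-m\big|\le m^{3/4}/4,\qquad|f_d^\top Z_d|\le m^{1/4}|f_d| .$$
For large $m$, every kept row then has $|f_d|^2\ge m^{3/4}/2$, and every discarded row has $|f_d|^2\le2m^{3/4}$. In particular, at most $2m^{3/4}$ rows are kept.

The squared prediction error is therefore at most $m^{3/2}+4m^{7/4}$. The loss $L_\alpha$ is at most $2m^{3/8}+\max_d|\alpha^\top Z_d|$. On the exceptional event both losses are at most $|f|+|Z|$, and its contribution is negligible by the Cauchy–Schwarz inequality. ∎
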